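\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem*{MT}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Op}{Op}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\ed}{\,\mathrm d}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\D}{\mathrm D}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\OO}{\mathcal O}
\newcommand{\VV}{\mathcal V}
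\newcommand{\YY}{\mathcal Y}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}

\title[Controllability in 3D rectangles by three modes]{Three modes approximately control the Navier--Stokes equations in $\mathrm{3D}$ rectangles under Lions boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In every $\mathrm{3D}$ rectangle, for every positive viscosity and in any time, the Navier--Stokes system under Lions boundary conditions is shown to be approximately controllable by forces in the span of three explicit eigenfunctions of the Stokes operator. Finitely many coordinates of the final state can also be prescribed exactly. Two single-frequency eigenfunctions are never enough. The proof uses a weaker notion of saturating set, which is verified by means of semiclassical measures.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega=(0,L_1)\times(0,L_2)\times(0,L_3)$. This paper deals with the controlled Navier--Stokes system
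\begin{subequations}\label{sys}
\begin{align}
 \p_tu+u\cdot\nabla u-\nu\Delta u+\nabla p+h&=\eta,&\diver u&=0&&\text{in }(0,T)\times\Omega,\\
 u\cdot\mathbf n&=0,&(\curl u)\times\mathbf n&=0&&\text{on }(0,T)\times\p\Omega,
\end{align}
\end{subequations}
with $u(0)=u_0$. Here $u$ is the velocity, $p$ the pressure, $\nu>0$ the viscosity, $\mathbf n$ the outward normal, $h$ a given force, and $\eta$ the control. The boundary conditions are those of Lions.

Phan and Rodrigues~\cite{PR} proved that~\eqref{sys} is approximately controllable by forces in a space built from $81$ eigenfunctions of the Stokes operator and their pairwise interactions. They remarked that fewer eigenfunctions might do. We show that the least number of eigenfunctions of the type they use is three, in every rectangle, and that the interactions need not be added to the control space.

\subsection{The evolutionary system}
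Let $\T\coloneqq\prod_{i=1}^3\R/2L_i\Z$. A vector field $u$ on $\T$ is called \emph{symmetric} if each $u_i$ is odd in $x_i$ and even in the other two variables. On a face orthogonal to the $i$th axis, the Lions conditions say that $u_i=0$ and $\p_iu_j=0$ for $j\ne i$. Hence reflection identifies the spaces $H$, $V$, and $\D(A)$ of~\cite[Section~1.1]{PR} with the spaces of symmetric divergence free fields in $L^2(\T)$, $H^1(\T)$, and $H^2(\T)$. We work on $\T$ throughout, and ``smooth'' means smooth on $\T$. Orthogonality always refers to the scalar product $(\cdot,\cdot)$ of $H$, and $V\subset H\subset V'$.

With $\Pi$ the Leray projection, set
\[
 A\coloneqq-\Delta,\quad |u|_V\coloneqq|A^{1/2}u|_H,\quad B(u,v)\coloneqq\Pi(u\cdot\nabla v),\quad \BB(u,v)\coloneqq B(u,v)+B(v,u).
\]
For $H$-valued $h$ and $\eta$, system~\eqref{sys} becomes
\begin{equation}\label{evol}
 \dot u+\nu Au+B(u,u)+h=\eta,\qquad u(0)=u_0 .
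\end{equation}
By a solution we mean a strong one, $u\in C([0,T],V)\cap L^2((0,T),\D(A))$. For $u_0\in V$ and forces in $L^2((0,T),H)$, such a solution is unique, exists for a short time, and can be continued as long as it is bounded in $V$; see~\cite{Temam}.

Given $k\in\N^3$, where $\N=\{0,1,\dots\}$, put $\kappa_i=\pi k_i/L_i$. A \emph{mode of frequency $k$} is a nonzero field
\begin{equation}\label{mode}
 \begin{pmatrix}
 c_1\sin\kappa_1x_1\,\cos\kappa_2x_2\,\cos\kappa_3x_3\\
 c_2\cos\kappa_1x_1\,\sin\kappa_2x_2\,\cos\kappa_3x_3\\
 c_3\cos\kappa_1x_1\,\cos\kappa_2x_2\,\sin\kappa_3x_3
 \end{pmatrix},\qquad c\in\R^3,\quad c\cdot\kappa=0 .
\end{equation}
Modes exist when at most one entry of $k$ vanishes. If exactly one does, the mode is unique up to a factor. These are the eigenfunctions of $A$ used in~\cite{PR}. When the numbers $L_i^{-2}$ are rationally independent, every eigenfunction is a mode.

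\subsection{Saturating sets and approximate controllability}
\begin{definition}\label{D:contr}
Let $G\subset V$ be a finite-dimensional space. System~\eqref{evol} is \emph{$G$-controllable} if, for all $\nu,T,\e>0$, all $h\in L^2((0,T),H)$, all $u_0,\hat u\in V$, and every continuous finite-rank projection $P$ in $V$, there is $\eta\in C_c^\infty((0,T),G)$ such that the solution exists on $[0,T]$ and satisfies
\[
 |u(T)-\hat u|_V<\e,\qquad Pu(T)=P\hat u .
\]
\end{definition}

For a finite set $\CC\subset\D(A)$, consider the spaces
\begin{equation}\label{Gj}
 \GG^0\coloneqq\linspan\CC,\qquad \GG^{j+1}\coloneqq\GG^j+\bigl(\linspan\{\BB(a,b)\mid a\in\CC,\ b\in\GG^j\}\cap\D(A)\bigr).
\end{equation}
In~\cite{PR} the set $\CC$ is called $({\tt L},\D(A))$-saturating if $\bigcup_j\GG^j$ is dense in $H$. The main theorem there states that this implies approximate controllability in $V$ by $\GG^1$-valued controls.

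We replace~\eqref{Gj} by a dual condition. For $w\in V$ and a linear subspace $E\subseteq V$, define
\begin{gather*}
 Q_w(v)\coloneqq-(B(v,v),w)=\int_\T v\otimes v:\nabla w\ed x,\qquad v\in\D(A),\\
 E^+\coloneqq\{w\in V\mid w\perp E\ \text{ and }\ Q_w\ge0\text{ on }E\cap\D(A)\}.
\end{gather*}
For smooth $a\in V$, the linearized Euler operator $\BB(a,\cdot)$ generates a group $e^{t\BB(a,\cdot)}$ on $V$ which preserves smoothness, by the usual energy estimates on $\T$.

\begin{definition}\label{D:stable}
A linear subspace $E\subseteq V$ is \emph{stable} if the following hold.
\begin{enumerate}[(S1)]
\item Every $v\in V$ orthogonal to $E^+$ belongs to $E$.
\item If $a\in E$ is smooth and $B(a,a)=0$, then $e^{t\BB(a,\cdot)}E\subseteq E$ for all $t\in\R$.
\end{enumerate}
A finite set $\CC\subset V$ is \emph{${\tt Q}$-saturating} if $V$ is the only stable subspace containing it.
\end{definition}

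This notion does not involve $\nu$, $T$, or $h$.

\begin{MT}
Let $L_1,L_2,L_3>0$ be arbitrary.
\begin{enumerate}[\rm(i)]
\item Let $W_1$ and $W_2$ be modes of frequencies $(1,1,0)$ and $(1,2,0)$. Let $W_3$ be any mode whose frequency satisfies $k_3=1$, for example $k=(0,1,1)$. Then system~\eqref{evol} is $\linspan\{W_1,W_2,W_3\}$-controllable.
\item If $G$ is spanned by two modes, or by $W_1$, $W_2$, and a mode with $k_3\ne1$, then approximate controllability by $G$-valued controls fails for $h=0$, whatever $\nu$ and $T$.
\item If $\CC$ is ${\tt Q}$-saturating, then system~\eqref{evol} is $\linspan\CC$-controllable. Every $({\tt L},\D(A))$-saturating set $\CC$ becomes ${\tt Q}$-saturating when the single field $\sum_{a\in\CC}B(a,a)$ is added to it.
\end{enumerate}
\end{MT}

Thus, under the hypothesis of~\cite{PR}, the space $\GG^1$ can be replaced by $\GG^0$ plus one direction. The main work lies in~(i), that is, in proving that $\{W_1,W_2,W_3\}$ is ${\tt Q}$-saturating.

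\subsection{Motivation and further references}
Control by low modes goes back to Agrachev and Sarychev~\cite{AS05,AS06}. Shirikyan treated the $\mathrm{3D}$ system, including exact controllability in projections~\cite{Sh06,Sh07}. On the $\mathrm{3D}$ torus, Nersesyan~\cite{Ner15} found a six-dimensional control space involving three frequencies; see also~\cite[Remark~6.9]{HMW}. Under Lions conditions, Rodrigues~\cite{Rod06} used eight modes in a $\mathrm{2D}$ rectangle, and Phan~\cite{Phan} treated $\mathrm{3D}$ cylinders. For $\mathrm{3D}$ rectangles we know of no published improvement on the set in~\cite{PR}.

Other recent results use specially designed localized actuators instead of eigenfunctions. Buffe, Duca, and Parada~\cite{BDP} obtain approximate controllability on the $\mathrm{3D}$ torus with $24$ of them. Huang, Huang, Liu, and Zhuo~\cite{HHLZ} determine the least number needed for semiglobal stabilization under no-slip conditions, when the relevant eigenvalue multiplicity is at least two.

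On a torus each frequency comes with a sine and a cosine, and this allows one to separate the frequencies produced by an interaction. In a rectangle the phases are fixed, and the proofs in~\cite{Rod06,PR} use many initial modes in order to isolate the new ones. Starting from the frequencies $(1,1,0)$, $(1,2,0)$, and $(0,1,1)$, it is in fact impossible to obtain every mode in this way (see Section~\ref{S:final}).

Our argument counts dimensions instead. The interactions of $W_1$ and $W_2$ span a positive proportion of the planar trigonometric polynomials of degree at most $3N$. A random element of this span therefore has a nonzero semiclassical measure with bounded density. We localize this measure and move it around phase space. For $w\in E^+$, the inequality $Q_w\ge0$ then forces the symmetric gradient of the planar part of $w$ to be nonnegative, and hence zero. The third mode gives the dependence on $x_3$.

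Several ingredients are borrowed. The use of the directions $-B(a,a)$ is the Agrachev--Sarychev mechanism. Its formulation through short-time limits follows Jurdjevic and Kupka~\cite{JK} and Glatt-Holtz, Herzog, and Mattingly~\cite{GHM}. Linearizing around a large Euler flow comes from Coron's return method~\cite{Coron}, used with low modes in~\cite{Ner21}. Duality arguments involving the symmetric gradient appear in~\cite{BDP} and~\cite{HHLZ}; the latter also uses a stationary Euler flow and averages the quadratic terms of oscillating waves. Semiclassical measures are due to G\'erard~\cite{Gerard} and to Lions and Paul~\cite{LP}.

\medskip
Section~\ref{S:contr} proves part~(iii) of the Main Theorem, and Section~\ref{S:sat} proves parts~(i) and~(ii).

\section{Approximate controllability}\label{S:contr}
\begin{theorem}\label{T:contr}
If $\CC$ is ${\tt Q}$-saturating, then system~\eqref{evol} is $\linspan\CC$-controllable.
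\end{theorem}

We fix $\nu$ and $h$, extend $h$ by zero for $t>T$, and begin with two perturbation results. Given $\tau>0$, let $\YY$ be the Banach space of uniform limits of step functions $[0,\tau]\to V$. For $y\in\YY$, consider
\begin{equation}\label{mild}
 u(s)+\int_0^se^{-\nu(s-r)A}B(u(r),u(r))\ed r=y(s),\qquad s\in[0,\tau].
\end{equation}

\begin{lemma}\label{L:stab}
Equation~\eqref{mild} has at most one solution $u\in\YY$. The set of $y$ for which it has one is open in $\YY$, and $u$ depends continuously on $y$.
\end{lemma}
\begin{proof}
Since $V\subset L^6$ and $L^{3/2}\subset H^{-1/2}$, we have $|e^{-\nu sA}B(u,v)|_V\le Cs^{-3/4}|u|_V|v|_V$. So the left side of~\eqref{mild} is a smooth map in $\YY$. For $u,\tilde u\in\YY$, the operator
\[
 z\mapsto\int_0^se^{-\nu(s-r)A}\bigl(B(u,z)+B(z,\tilde u)\bigr)\ed r
\]
is a strict contraction for the equivalent norm $\sup_se^{-\Lambda s}|z(s)|_V$ if $\Lambda$ is large. This gives uniqueness. Taking $\tilde u=u$, it also shows that the inverse function theorem applies.
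\end{proof}

We use the lemma with
\[
 y(s)=e^{-\nu sA}v_0+\int_0^se^{-\nu(s-r)A}f(r)\ed r+\sum_{s_j\le s}e^{-\nu(s-s_j)A}w_j,
\]
where $f\in L^2((0,\tau),H)$, $v_0,w_j\in V$, and the sum is finite. By uniqueness and the continuation criterion, a solution of~\eqref{mild} is then the piecewise strong solution with total force $f$ which jumps by $w_j$ at time $s_j$.

\begin{lemma}\label{L:fast}
Let $v_0,g\in V$ and $a\in\D(A)$. Let $U\in V$ be smooth with $B(U,U)=0$, and suppose that $a=0$ or $U=0$. Let $v$ solve
\begin{equation}\label{limit}
 \dot v+\BB(U,v)=f\coloneqq g-B(a,a)-\nu AU,\qquad v(0)=v_0 .
\end{equation}
For small $\delta>0$, the solution of the equation in~\eqref{evol} with $\eta=\delta^{-1}g$ and $u(t)=\delta^{-1}U+\delta^{-1/2}a+v_0$ exists on $[t,t+\delta]$, and
\[
 u(t+\delta)-\delta^{-1}U-\delta^{-1/2}a\longrightarrow v(1)\quad\text{in }V\text{ as }\delta\to0 .
\]
For fixed $U$, this is uniform for $t\ge0$ and for $(v_0,g,a)$ in compact subsets of $V\times V\times\D(A)$.
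\end{lemma}
\begin{proof}
The map $B$ is continuous from $\D(A)\times\D(A)$ to $V$, so $f\in V$. Given $\sigma>0$, truncate the Fourier series of $v_0,f,a$ to get $\tilde v_0,\tilde f,\tilde a$, with errors at most $\sigma$ in $V$, $V$, $\D(A)$, respectively. One truncation serves for a whole compact set of data. The solution $\tilde v$ of~\eqref{limit} with data $\tilde v_0,\tilde f$ is smooth, and $|\tilde v-v|_V\le C\sigma$ on $[0,1]$.

Write $u(t+\delta s)=\delta^{-1}U+\delta^{-1/2}a+\tilde v(s)+z(s)$. Then $|z(0)|_V\le\sigma$ and
\begin{equation}\label{zeq}
 \dot z+\delta\nu Az+\delta B(z,z)+\BB(U+\delta\tilde v,z)+\delta^{1/2}\BB(a,z)=r_1+\delta^{1/2}r_2,
\end{equation}
where
\begin{align*}
 r_1&=f-\tilde f-\delta\bigl(\nu A\tilde v+B(\tilde v,\tilde v)\bigr)-\delta^{1/2}\bigl(\BB(a,\tilde v)+\nu A\tilde a\bigr),\\
 r_2&=\nu A(\tilde a-a)-\delta^{1/2}h(t+\delta s).
\end{align*}
Since $\int_t^{t+\delta}|h|_H^2\to0$ uniformly in $t$, we have $\int_0^1(|r_1|_V^2+|r_2|_H^2)\ed s\le C\sigma^2$ once $\delta$ is small in terms of $\sigma$.

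Multiply~\eqref{zeq} by $Az$ and use
\begin{gather*}
 |(B(z,z),Az)|\le C|z|_V^{3/2}|Az|_H^{3/2},\qquad |\BB(a,z)|_H\le C|Aa|_H|z|_V,\\
 |(\BB(b,z),Az)|\le C|b|_{C^2}|z|_V^2\quad\text{for smooth }b\in V.
\end{gather*}
The last estimate follows by integrating by parts on $\T$. Young's inequality gives
\[
 \tfrac{\mathrm d}{\mathrm ds}|z|_V^2\le C\bigl(|z|_V^2+\delta|z|_V^6+|r_1|_V^2+|r_2|_H^2\bigr),
\]
with $C$ independent of $\sigma$ and $\delta$ provided $\delta|\tilde v|_{C^2}\le1$. By Gronwall's lemma, $|z|_V\le C\sigma$ as long as $|z|_V\le1$. For small $\sigma$ the solution thus exists up to $s=1$ and obeys this bound. Since $\sigma$ is arbitrary, the lemma follows.
\end{proof}

To deal with projections we let the states depend on a parameter $\theta$ in a compact metric space $Z$. Put $\VV\coloneqq C(Z,V)$. We say that $(t',v')\in[0,\infty)\times\VV$ is \emph{reachable} from $(t,v)$ if $t'\ge t$ and there is a continuous family $\theta\mapsto\eta_\theta\in L^2((t,t'),\linspan\CC)$ which steers $v(\theta)$ at time $t$ to $v'(\theta)$ at time $t'$. We write
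\[
 (t,v)\reach(t',v')
\]
if $(t',v')$ is a limit, in $[0,\infty)\times\VV$, of pairs reachable from $(t,v)$.

The relation $\reach$ is transitive. Indeed, suppose that a family of controls leads from $q$ to $r$ and that $q_n\to q$. Apply the same family, shifted in time, starting from $q_n$. Translations of $h$ are continuous in $L^2$ and $Z$ is compact. So by Lemma~\ref{L:stab} the solutions exist for large $n$ and lead to pairs $r_n\to r$.

Consequently the set
\[
 K\coloneqq\{w\in V\mid(t,v)\reach(t,v+\lambda w)\text{ for all }t\ge0,\ v\in\VV,\ \lambda\in C(Z,[0,\infty))\}
\]
is a convex cone. For $w$ in the linear space $K\cap(-K)$, every $\lambda\in C(Z,\R)$ is allowed.

\begin{proof}[Proof of Theorem~\ref{T:contr}]
Let $Z$ be the closed ball of radius $\e/2$ about the origin in $PV$, and let $\hat v(\theta)\coloneqq\hat u+\theta$. By Theorem~\ref{T:stable} below, $K=V$. Finite sums $\sum\lambda_iw_i$ are dense in $\VV$, so $(t,v)\reach(t,v')$ for all $t$, $v$, and $v'$.

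The set $\{t\ge0\mid(0,u_0)\reach(t,0)\}$ is closed and contains $0$. If it contains $t$, then it contains some interval $[t,t+\tau]$, because we may follow the uncontrolled solution for a short time and then return to $0$. So this set is $[0,\infty)$, and $(0,u_0)\reach(t,\hat v)$ for every $t$.

Choose pairs $(t_n,v_n)\to(T,\hat v)$, reachable from $(0,u_0)$, with $t_n<T$, and use the zero control on $(t_n,T)$. By Lemma~\ref{L:fast} with $U=a=g=0$, for large $n$ we obtain a continuous family of controls on $(0,T)$ whose solutions satisfy
\[
 \max_{\theta\in Z}|u_\theta(T)-\hat u-\theta|_V<\frac{\e}{2+2\|P\|}.
\]
By Lemma~\ref{L:stab} this remains true after a suitable cutoff and mollification in time, the same for all $\theta$. So we may assume that $\eta_\theta\in C_c^\infty((0,T),\linspan\CC)$.

We conclude by a fixed point argument, as in~\cite{Sh07}. The continuous map $\theta\mapsto\theta-P(u_\theta(T)-\hat u)$ sends $Z$ into itself, so it has a fixed point by Brouwer's theorem. At this point $Pu_\theta(T)=P\hat u$ and $|u_\theta(T)-\hat u|_V<\e$.
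\end{proof}

\begin{theorem}\label{T:stable}
For every finite $\CC\subset V$, the space $E\coloneqq K\cap(-K)$ is stable and contains $\CC$.
\end{theorem}
\begin{proof}
Fix $t\ge0$, $v\in\VV$, and $\lambda\in C(Z,[0,\infty))$. Lemma~\ref{L:fast}, with $U=a=0$ and $g=\pm\lambda W$ for $W\in\CC$, shows that $\CC\subset E$.

\smallskip\noindent
$\bullet$ \emph{Step 1: $-B(a,a)\in K$ for $a\in E\cap\D(A)$.}
Add $\delta^{-1/2}\lambda^{1/2}a$ to the state, evolve without control for time $\delta$, and subtract the same field. By transitivity and Lemma~\ref{L:fast}, letting $\delta\to0$ gives $(t,v)\reach(t,v-\lambda B(a,a))$.

\smallskip\noindent
$\bullet$ \emph{Step 2: if $w_n\in K$, $w\in V$, and $w_n\to w$ in $V'$, then $w\in K$.}
By Lemma~\ref{L:fast}, for small $\delta$ the force $\eta=\delta^{-1}\lambda w$ leads from $(t,v)$ to a pair $(t+\delta,v_\delta)$, and $v_\delta\to v+\lambda w$. It suffices to show that $(t,v)\reach(t+\delta,v_\delta)$ for each such $\delta$. The contribution of this force to the right side of~\eqref{mild} is $\lambda y_w$, where
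\[
 y_w(s)\coloneqq\delta^{-1}\int_0^se^{-\nu(s-r)A}w\ed r=(\delta\nu A)^{-1}(1-e^{-\nu sA})w .
\]
Since $A^{-1}$ is bounded from $V'$ to $V$, we have $y_{w_n}\to y_w$ in $\YY$. In turn, $y_{w_n}$ is the limit in $\YY$, as $m\to\infty$, of the Riemann sums
\[
 \frac1m\sum_{1\le j\le ms/\delta}e^{-\nu(s-j\delta/m)A}w_n .
\]
These correspond to uncontrolled motion interrupted by $m$ jumps $\lambda w_n/m$. Such jumps are allowed because $w_n\in K$. Lemma~\ref{L:stab} gives the claim.

\smallskip\noindent
$\bullet$ \emph{Step 3: property \textup{(S1)}.}
Let $b\in V\setminus E$. By Step~2, one of $\pm b$ lies outside the closure of $K$ in $V'$. The Hahn--Banach theorem gives $w\in V$ with $(w,\cdot)\ge0$ on $K$ and $(w,b)\ne0$. Since $E\subseteq K$ is a linear space, $w\perp E$. By Step~1, $w\in E^+$. So $b$ is not orthogonal to $E^+$.

\smallskip\noindent
$\bullet$ \emph{Step 4: property \textup{(S2)}.}
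Let $U\in E$ be smooth with $B(U,U)=0$. Let $\Phi$ be the time-one map of $\dot v+\BB(U,v)=-\nu AU$. It is affine, with linear part $e^{-\BB(U,\cdot)}$. Add $\delta^{-1}U$ to the state, evolve for time $\delta$, and subtract $\delta^{-1}U$. Lemma~\ref{L:fast} gives $(t,v)\reach(t,\Phi v)$. Replacing $U$ by $-U$ replaces $\Phi$ by $\Phi^{-1}$. Hence, for $w\in K$,
\[
 (t,v)\reach\bigl(t,\Phi(\Phi^{-1}v+\lambda w)\bigr)=\bigl(t,v+\lambda e^{-\BB(U,\cdot)}w\bigr).
\]
So $e^{-\BB(U,\cdot)}$ maps $K$ into $K$, and $E$ into $E$. The same holds for all real multiples of $U$.
\end{proof}

The next lemma completes the proof of part~(iii) of the Main Theorem.

\begin{lemma}\label{L:pol}
Let $E$ be stable.
\begin{enumerate}[\rm(a)]
\item If $a,b\in E\cap\D(A)$ and $B(a,a)\in E$, then $\BB(a,b)\in E$.
\item If $E$ contains an $({\tt L},\D(A))$-saturating set $\CC$ and the field $\sum_{a\in\CC}B(a,a)$, then $E=V$.
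\end{enumerate}
\end{lemma}
\begin{proof}
Let $w\in E^+$. In~(a) we have $Q_w(a)=0$, so $0\le Q_w(b+sa)=Q_w(b)-s(\BB(a,b),w)$ for all $s\in\R$. Thus $\BB(a,b)\perp w$, and (S1) applies.

In~(b) the nonnegative numbers $Q_w(a)$, $a\in\CC$, add up to zero. So each vanishes, and $B(a,a)\in E$ by~(S1). By~(a) and induction, $\GG^j\subseteq E$ for all $j$. Hence $E$ is dense in $H$, so $E^+=\{0\}$ and $E=V$.
\end{proof}

\section{The saturating set}\label{S:sat}
\subsection{Three modes are necessary and sufficient}
Part~(i) of the Main Theorem follows from Theorem~\ref{T:contr} and the next result, which is proved in Section~\ref{sS:proof}.

\begin{theorem}\label{T:sat}
The set $\{W_1,W_2,W_3\}$ in the Main Theorem is ${\tt Q}$-saturating.
\end{theorem}

Part~(ii) is a consequence of symmetry.

\begin{theorem}
Let $G$ be as in part~\textup{(ii)} of the Main Theorem, and let $h=0$ and $u_0=0$. There is a mode to which all solutions with $G$-valued controls remain orthogonal.
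\end{theorem}
\begin{proof}
By uniqueness of strong solutions on $\T$, the solution is invariant under every translation that fixes all elements of $G$.

Given two frequencies $k,l$, choose a nonzero $\epsilon\in\{0,1\}^3$ such that $\epsilon\cdot k$ and $\epsilon\cdot l$ are even. Translation by $(\epsilon_1L_1,\epsilon_2L_2,\epsilon_3L_3)$ multiplies a mode of frequency $n$ by $(-1)^{\epsilon\cdot n}$. So the solution is orthogonal to all modes with $\epsilon\cdot n$ odd, and some $n\in\{1,2\}^3$ has this property.

In the second case the solution is independent of $x_3$ if $k_3=0$, and has period $2L_3/k_3$ in $x_3$ if $k_3\ge2$. It is then orthogonal to the modes of frequency $(0,1,1)$.
\end{proof}

\subsection{The expression for $\BB$ on planar fields}
Let $\T^2\coloneqq\prod_{i=1}^2\R/2L_i\Z$ and $\OO\coloneqq(0,L_1)\times(0,L_2)$. Write $\xi^\perp=(-\xi_2,\xi_1)$ and $\nabla^\perp=(-\p_2,\p_1)$. A field $v\in V$ is \emph{planar} if it is independent of $x_3$. Then $v_3=0$, and we identify $v$ with $\nabla^\perp\psi$, where $\psi\colon\T^2\to\R$ is odd in each variable. Its vorticity is $\omega=\Delta\psi$. For $n\in\Z^2$, put
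\[
 \kappa(n)\coloneqq(\pi n_1/L_1,\pi n_2/L_2),\qquad e_n\coloneqq e^{i\kappa(n)\cdot x},\qquad \lambda_n\coloneqq|\kappa(n)|^2 .
\]

Let $W$ be a mode of frequency $(k,0)$, with $k=(k_1,k_2)$. Its vorticity is $-\lambda_k$ times its stream function. Hence $B(W,W)=0$. Moreover, for smooth planar $v$, the vorticity of $\BB(W,v)$ is
\begin{equation}\label{LW}
 \LL_W\omega\coloneqq W\cdot\nabla\omega+\lambda_kW\cdot\nabla\Delta^{-1}\omega .
\end{equation}

Order $\Z^2$ lexicographically. Let $\omega=\sum\hat\omega_ne_n$ be a trigonometric polynomial of mean zero with largest frequency $l$. The frequencies of $W$ are $(\pm k_1,\pm k_2)$. So $\LL_W\omega$ has no frequency larger than $k+l$, and its coefficient at $k+l$ is a nonzero multiple of
\begin{equation}\label{top}
 (k_1l_2-k_2l_1)\Bigl(1-\frac{\lambda_k}{\lambda_l}\Bigr)\hat\omega_l .
\end{equation}
We abbreviate $\LL_j\coloneqq\LL_{W_j}$ for $j=1,2$.

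\subsection{The flows of $W_1$ and $W_2$}
For $j=1,2$, let $\phi_j^t$ be the flow of $W_j$ on $\T^2$. It preserves area and the rectangle $\OO$. On $\T^2\times\R^2$, define
\[
 g_j^t(x,\xi)\coloneqq\bigl(\phi_j^t(x),D\phi_j^t(x)^{-\top}\xi\bigr),\qquad p_j(x,\xi)\coloneqq W_j(x)\cdot\xi .
\]
Let $\Gamma$ be the group generated by all the maps $g_1^t$ and $g_2^t$. It preserves Lebesgue measure.

\begin{lemma}\label{L:geom}
\begin{enumerate}[\rm(a)]
\item The group $\Gamma$ acts transitively on $\OO\times(\R^2\setminus\{0\})$.
\item The functions $p_1$ and $p_2\circ g_1^t$, $t\in\mathbb Q$, separate the points of $\OO\times\R^2$ at which $p_1\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By continuity we may allow all real $t$ in~(b). The statements are then unaffected by affine changes of coordinates and by multiplying the fields by nonzero constants. So we may assume that $\OO=(-\frac\pi2,\frac\pi2)^2$, with points $z=(x,y)$, and that $W_j=\nabla^\perp\psi_j$, where
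\[
 \psi_1=\cos x\cos y,\qquad \psi_2=\psi_1\sin y .
\]
Put $\zeta\coloneqq-\xi^\perp$. Since $\det D\phi_j^t=1$, in the variables $(z,\zeta)$ the map $g_j^t$ is the tangent map of $\phi_j^t$, and $p_j=\mathrm d\psi_j(z)\zeta$. For $0<c<1$, the level set $\{\psi_1=c\}$ is a closed orbit of $W_1$ surrounding the origin.

\smallskip\noindent
(a) The flow of $W_1$ takes any point to the segment $y=0$, on which $W_2=(-\cos x,0)$. So every orbit of $\Gamma$ meets $\{0\}\times(\R^2\setminus\{0\})$. This set is connected, so it suffices to show that the orbits of its points are open. By the Chow--Rashevskii theorem, this holds if the Lie algebra generated by the lifted fields has rank four at these points.

With $\{f,g\}=f_xg_y-f_yg_x$, the algebra contains the lifts of $\nabla^\perp\psi_3$ and $\nabla^\perp\psi_4$, where
\[
 \psi_3\coloneqq\{\psi_1,\psi_2\}=-\sin x\cos x\cos^3y,\qquad
 \psi_4\coloneqq\{\psi_2,\psi_3\}=1-\tfrac52x^2-\tfrac72y^2+O(|z|^4).
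\]
The fields $\nabla^\perp\psi_2$ and $\nabla^\perp\psi_3$ are linearly independent at the origin. The fields $\nabla^\perp\psi_1$ and $\nabla^\perp\psi_4$ vanish there, and their linear parts $(y,-x)$ and $(7y,-5x)$ generate $\mathfrak{sl}_2(\R)$. If a field vanishes at the origin and has linear part $M$, its lift at $(0,\zeta)$ equals $(0,M\zeta)$. Since $\mathfrak{sl}_2(\R)\zeta=\R^2$ for $\zeta\ne0$, the rank is four.

\smallskip\noindent
(b) Let $p_1=p_1(z,\zeta)\ne0$, so that $c\coloneqq\psi_1(z)\in(0,1)$. Let $Y_t(z)$ be the value of $\sin y$ at $\phi_1^t(z)$. Along the orbit,
\[
 \dot Y=-\sin x\cos^2y,\qquad \dot Y^2=(1-Y^2)(1-c^2-Y^2).
\]
Thus $Y$ oscillates between $\pm\sqrt{1-c^2}$, and the orbit has period
\[
 \tau(c)=4\int_0^{\pi/2}\bigl(1-(1-c^2)\sin^2s\bigr)^{-1/2}\ed s,\qquad\text{with }\tau'(c)<0 .
\]
The pair $(Y,\dot Y)$ determines the point of $\OO$. Since $Y$ is bounded, every period of $\dot Y$ is a period of $Y$. So the minimal period of $\dot Y$ is $\tau(c)$.

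Now consider
\[
 F(t)\coloneqq p_2(g_1^t(z,\zeta))=\mathrm d(\psi_1Y_t)(z)\zeta=p_1Y_t(z)+c\,\mathrm dY_t(z)\zeta .
\]
Differentiating the identity $Y_{t+\tau(\psi_1(z))}(z)=Y_t(z)$ in the direction $\zeta$, we find $F(t+\tau(c))-F(t)=-c\,\tau'(c)p_1\dot Y_t(z)$. Therefore
\[
 F(t)-t\beta\dot Y_t(z)\ \text{ is periodic},\qquad\text{where }\beta\coloneqq-c\,\tau'(c)p_1/\tau(c)\ne0 .
\]

Suppose that $(\tilde z,\tilde\zeta)$ gives the same number $p_1$ and the same function $F$. Then the almost periodic function $\beta\dot Y_t(z)-\tilde\beta\dot Y_t(\tilde z)$ tends to zero as $t\to\infty$, so it vanishes identically. Comparing minimal periods gives $c=\tilde c$, and hence $\beta=\tilde\beta$. So $Y_t(z)-Y_t(\tilde z)$ is constant in $t$. The constant is zero because the two functions have the same range. It follows that $z=\tilde z$.

Finally, $\mathrm d\psi_1(z)(\zeta-\tilde\zeta)=0$, so $\zeta-\tilde\zeta=sW_1(z)$ for some $s\in\R$. Equality of the functions $F$ now reads $sc\dot Y_t(z)\equiv0$. Hence $s=0$.
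\end{proof}

\subsection{Proof of Theorem~\ref{T:sat}}\label{sS:proof}
Fix a stable space $E$ containing $W_1$, $W_2$, and $W_3$. For $n\in\N$, let $V_n$ be the space of fields in $V$ of the form
\[
 \bigl(v^n(x_1,x_2)\cos\gamma_nx_3,\ v_3^n(x_1,x_2)\sin\gamma_nx_3\bigr),\qquad\gamma_n\coloneqq n\pi/L_3,
\]
where $v^n$ is $\R^2$-valued. Since $\diver v^n+\gamma_nv_3^n=0$, such a field vanishes if $v^n$ does. The spaces $V_n$ are mutually orthogonal, and $V_0$ consists of the planar fields. Every $w\in V$ is the sum of its components in the $V_n$, and we denote their horizontal coefficients by $w^n\in H^1(\T^2,\R^2)$.

We will use twice the implication
\begin{equation}\label{korn}
 \nabla w^n+(\nabla w^n)^\top=0\ \text{ a.e.\ in }\OO\quad\Longrightarrow\quad w^n=0 .
\end{equation}
To see it, note that the equation extends to $\T^2$ by symmetry. Fourier series show that $w^n$ is constant, and a symmetric constant field is zero.

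The following lemmas are proved in Sections~\ref{ssS:planar} and~\ref{ssS:vert}.

\begin{lemma}\label{L:planar}
$V_0\subset E$.
\end{lemma}
\begin{lemma}\label{L:vert}
If $n\ge1$ and $E\cap V_n$ contains a nonzero trigonometric polynomial, then $V_n\subset E$.
\end{lemma}

\noindent{\bf Base step.} Since $W_3\in V_1$, the lemmas give $V_0+V_1\subset E$.

\noindent{\bf Induction step.} Suppose that $V_0,\dots,V_n\subset E$, with $n\ge1$. Let $a$ and $b$ be modes of frequencies $(0,1,1)$ and $(0,n+1,n)$. Both belong to $E$ and $B(a,a)=0$, so $\BB(a,b)\in E$ by Lemma~\ref{L:pol}(a). This field is a trigonometric polynomial in $V_{n-1}+V_{n+1}$, so its component in $V_{n+1}$ belongs to $E$. That component is nonzero by~\eqref{top}, applied in the variables $(x_2,x_3)$ with $k=(1,1)$ and $l=(n+1,n)$. Lemma~\ref{L:vert} gives $V_{n+1}\subset E$.

Thus $E$ contains every $V_n$. Hence $E^+=\{0\}$, and $E=V$ by~(S1).\qed

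\subsubsection{Proof of Lemma~\ref{L:planar}}\label{ssS:planar}
Let $w\in E^+$. By~(S1) it suffices to prove that $w^0=0$. Integrating over $x_3$ in the inequality $Q_w\ge0$, we get
\begin{equation}\label{pos}
 \int_{\T^2}v\otimes v:\nabla w^0\ed x\ge0\qquad\text{for all smooth planar }v\in E .
\end{equation}
Let $\EE$ be the complex span of the vorticities of these fields $v$. By Lemma~\ref{L:pol}(a) and~(S2), it is invariant under $\LL_j$ and $e^{t\LL_j}$, for $j=1,2$ and $t\in\R$.

For $\sigma\in C_c^\infty(\T^2\times\R^2)$ and an integer $N\ge1$, define $\Op_N(\sigma)$ on $L^2(\T^2)$ by
\[
 \Op_N(\sigma)e_n\coloneqq\sigma(x,\kappa(n)/N)\,e_n .
\]
We use the following standard rules of semiclassical calculus; see~\cite[Chapters~4, 5, 9, and~14]{Zworski}. The operators $\Op_N(\sigma)$ are bounded uniformly in $N$. Up to errors $O(N^{-1})$ in operator norm,
\begin{equation}\label{calc}
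\begin{gathered}
 \Op_N(\sigma)^*=\Op_N(\bar\sigma),\qquad \Op_N(\sigma)\Op_N(\sigma')=\Op_N(\sigma\sigma'),\\
 (T_j^t)^*\Op_N(\sigma)T_j^t=\Op_N(\sigma\circ g_j^t),\qquad\text{where }T_j^t\omega\coloneqq\omega\circ\phi_j^{-t}.
\end{gathered}
\end{equation}
The product rule also holds if one of the two symbols is a polynomial in $\xi$ with smooth coefficients.

Let $\MM$ be the set of nonnegative measures $\mu$ on $\T^2\times\R^2$ with the following two properties. First, $\mu$ has a bounded density and compact support in $\{\xi\ne0\}$. Second, along some sequence $N\to\infty$ there are random elements $\omega_N$ of $\EE$, each taking finitely many values, such that
\begin{align}
 \Ex|\omega_N|_{W^{s,4}}^4&\le C_sN^{4s}&&\text{for every }s\in\Z,\label{bounds}\\
 \Ex(\Op_N(\sigma)\omega_N,\omega_N)_{L^2}&\to\textstyle\int\sigma\ed\mu&&\text{for every }\sigma\in C_c^\infty(\T^2\times\R^2).\label{meas}
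\end{align}
Here $\Ex$ denotes expectation and $|\omega|_{W^{s,4}}\coloneqq|(1-\Delta)^{s/2}\omega|_{L^4}$.

\medskip\noindent
$\bullet$ \emph{Step 1: $\MM$ contains a nonzero measure $\mu_0$.}
Let $\omega_*$ be the vorticity of $W_2$. For $i,j\ge1$, the function $\LL_2^{j-1}\LL_1^i\omega_*\in\EE$ has largest frequency $i(1,1)+j(1,2)$. Indeed, in each application of~\eqref{top} the vectors $k$ and $l$ are not parallel, and $\lambda_l>\lambda_k$.

For $1\le i,j\le N$ we thus obtain $N^2$ linearly independent real trigonometric polynomials, with frequencies in $\{|n|_\infty\le3N\}$. They are odd in each variable. So requiring a linear combination to have no frequency in $\{|n|_\infty\le N/2\}$ imposes at most $N^2/4$ conditions. Hence $\EE$ contains real $L^2$-orthonormal functions $f_1,\dots,f_d$, with
\[
 \tfrac34N^2\le d\le N^2,
\]
whose frequencies lie in $S_N\coloneqq\{n\in\Z^2\mid N/2<|n|_\infty\le3N\}$.

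Put $\omega_N\coloneqq N^{-1}\sum_m\epsilon_mf_m$, where the $\epsilon_m$ are independent random signs. At each point $x$, Bessel's inequality gives
\[
 \sum_m|(1-\Delta)^{s/2}f_m(x)|^2\le C\sum_{n\in S_N}(1+\lambda_n)^s\le C_sN^{2+2s}.
\]
Together with $\Ex|\sum\epsilon_mc_m|^4\le3(\sum c_m^2)^2$ for real $c_m$, this proves~\eqref{bounds}.

Along a subsequence, \eqref{meas} holds for some nonnegative measure $\mu_0$. This is the existence theorem for semiclassical measures, whose proof applies equally to averages; see~\cite{LP} and~\cite[Chapter~5]{Zworski}. By the choice of $S_N$, the support of $\mu_0$ is a compact subset of $\{\xi\ne0\}$, and its mass is $\lim N^{-2}d\ge\frac34$. Finally, since the $f_m$ are orthonormal, comparison with the Hilbert--Schmidt norm gives
\[
 \Ex|\Op_N(\sigma)\omega_N|_{L^2}^2=\frac1{N^2}\sum_m|\Op_N(\sigma)f_m|_{L^2}^2\le\frac C{N^2}\sum_{n\in\Z^2}\int_{\T^2}|\sigma(x,\kappa(n)/N)|^2\ed x .
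\]
In the limit, $\int|\sigma|^2\ed\mu_0\le C\int|\sigma|^2\ed x\ed\xi$. So $\mu_0$ has a bounded density.

\medskip\noindent
$\bullet$ \emph{Step 2: if $\mu\in\MM$, then $g_*\mu\in\MM$ and $|\mathsf P(p_j)|^2\mu\in\MM$, for all $g\in\Gamma$, all polynomials $\mathsf P$, and $j=1,2$.}
The second term in~\eqref{LW} is bounded from $W^{s-1,4}$ to $W^{s,4}$, on functions of mean zero. The group $T_j^t$ is bounded on every $W^{s,4}$, locally uniformly in $t$; for negative $s$ this follows by duality. By Duhamel's formula, $e^{-t\LL_j}$ is bounded on every $W^{s,4}$, and $e^{-t\LL_j}-T_j^t$ is bounded from $W^{s-1,4}$ to $W^{s,4}$.

So $e^{-t\LL_j}\omega_N\in\EE$ satisfies~\eqref{bounds}, and
\[
 \Ex|e^{-t\LL_j}\omega_N-T_j^t\omega_N|_{L^2}^2=O(N^{-2}).
\]
By~\eqref{calc}, its measure is $(g_j^t)_*\mu$.

Similarly, $(iN)^{-1}\LL_j$ preserves the bounds~\eqref{bounds}. It differs from the symmetric operator $\Op_N(p_j)=(iN)^{-1}W_j\cdot\nabla$ by $N^{-1}$ times a fixed operator of order $-1$. Hence $\mathsf P((iN)^{-1}\LL_j)\omega_N\in\EE$ satisfies~\eqref{bounds} and, by~\eqref{calc}, has measure $|\mathsf P(p_j)|^2\mu$.

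\medskip\noindent
$\bullet$ \emph{Step 3: for every $\mu\in\MM$,}
\begin{equation}\label{qpos}
 \int q\ed\mu\ge0,\qquad\text{where }q(x,\xi)\coloneqq|\xi|^{-4}\,\xi^\perp\otimes\xi^\perp:\nabla w^0(x).
\end{equation}
Let $m(\xi)\coloneqq\xi^\perp/|\xi|^2$, and set
\[
 v_N\coloneqq N\nabla^\perp\Delta^{-1}\omega_N=-i\Op_N(m)\omega_N,\qquad R_N\coloneqq\Ex\operatorname{Re}(v_N\otimes\bar v_N).
\]
The real and imaginary parts of $v_N$ belong to $E$, so~\eqref{pos} gives $\int R_N:\nabla w^0\ed x\ge0$. By~\eqref{bounds} with $s=-1$, we have $|R_N|_{L^2}^2\le\Ex|v_N|_{L^4}^4\le C$.

Take $\chi\in C_c^\infty(\R^2\setminus\{0\},[0,1])$ equal to $1$ for $r\le|\xi|\le1/r$. Then $|(1-\chi)m|\le r(1+|\xi|^{-2})$. So by~\eqref{bounds} with $s=0$ and $s=-2$, replacing $m$ by $\chi m$ changes $v_N$ by a field whose expected squared $L^2$ norm is at most $Cr^2$. Apply~\eqref{calc} and~\eqref{meas}, and then let $r\to0$. For every smooth real matrix field $S$ we obtain
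\[
 \int_{\T^2}R_N:S\ed x\longrightarrow\int m(\xi)\otimes m(\xi):S(x)\ed\mu .
\]
Both sides are bounded by $C|S|_{L^2}$, uniformly in $N$. So the convergence also holds for $S=\nabla w^0$, which proves~\eqref{qpos}.

\medskip\noindent
$\bullet$ \emph{Step 4: localization.}
Notice that $|\mathsf P(p_2\circ g_1^t)|^2\mu=(g_1^{-t})_*\bigl(|\mathsf P(p_2)|^2(g_1^t)_*\mu\bigr)$. So Steps~2 and~3 give
\begin{equation}\label{loc}
 \int(q\circ g)\,|\mathsf P_0(p_1)|^2\prod_{i=1}^r|\mathsf P_i(p_2\circ g_1^{t_i})|^2\ed\mu_0\ge0
\end{equation}
for all $g\in\Gamma$, all $t_1,\dots,t_r$, and all polynomials $\mathsf P_0,\dots,\mathsf P_r$. The integrand is invariant under the reflections $(x_i,\xi_i)\mapsto(-x_i,-\xi_i)$. So we may replace $\mu_0$ by the nonzero, absolutely continuous measure $\bar\mu$ obtained by folding it onto $\OO\times\R^2$.

Fix $g$, and let $J\colon\OO\times\R^2\to\R^\N$ have the components $p_1$ and $p_2\circ g_1^t$, $t\in\mathbb Q$. Each component is bounded on the support of $\bar\mu$. By the Weierstrass theorem and dominated convergence, the functions $|\mathsf P_i|^2$ in~\eqref{loc} may be replaced by indicator functions of intervals. So the finite signed measure $J_*((q\circ g)\bar\mu)$ is nonnegative on all boxes that depend on finitely many coordinates. It is therefore a nonnegative measure.

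By Lemma~\ref{L:geom}(b), every compact set $F\subset(\OO\times\R^2)\cap\{p_1\ne0\}$ satisfies $F=J^{-1}(J(F))$. Hence $\int_Fq\circ g\ed\bar\mu\ge0$. Since $\{p_1=0\}$ is a null set, $q\circ g\ge0$ holds $\bar\mu$-almost everywhere. In other words, if $\Sigma$ is the set where the density of $\bar\mu$ is positive, then
\[
 q\ge0\quad\text{a.e.\ on }g(\Sigma),\qquad\text{for every }g\in\Gamma .
\]

Suppose that $\{q<0\}$ has positive measure in $\OO\times(\R^2\setminus\{0\})$. By Lemma~\ref{L:geom}(a), some $g\in\Gamma$ maps a Lebesgue density point of $\Sigma$ to a density point of $\{q<0\}$. Since $g$ is a diffeomorphism, $g(\Sigma)\cap\{q<0\}$ then has positive measure, a contradiction.

Thus the symmetric part of $\nabla w^0$ is positive semidefinite almost everywhere in $\OO$. Its trace is $\diver w^0=0$, so it vanishes. By~\eqref{korn}, $w^0=0$.\qed

\subsubsection{Proof of Lemma~\ref{L:vert}}\label{ssS:vert}
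Let $v\in E\cap V_n$ be a nonzero trigonometric polynomial. Then $v^n\ne0$ almost everywhere. Let $w\in E^+$. By~(S1) it suffices to prove that $w^n=0$.

Fix $\rho\in C_c^\infty(\OO)$ and $\xi\in\R^2$. We regard $\xi$ and $\xi^\perp$ as horizontal vectors of $\R^3$. Define smooth planar fields in $\Omega$ by
\[
 a_N\coloneqq N^{-1}\nabla^\perp\bigl(\rho\sin(N\xi\cdot x)\bigr),\qquad b_N\coloneqq-N^{-2}\nabla^\perp\bigl(\rho\cos(N\xi\cdot x)\bigr),
\]
and extend them symmetrically. The fields $a_N$, $b_N$, $B(a_N,a_N)$, and $B(b_N,b_N)$ are planar, so they belong to $E$ by Lemma~\ref{L:planar}. Two applications of Lemma~\ref{L:pol}(a) give $\BB(a_N,\BB(b_N,v))\in E$. This field is therefore orthogonal to $w$, that is,
\begin{equation}\label{orth}
 \int_\Omega a_N\cdot\bigl(\nabla w+(\nabla w)^\top\bigr)\BB(b_N,v)\ed x=0 .
\end{equation}

Uniformly in $\Omega$, we have
\begin{align*}
 a_N&=\rho\,\xi^\perp\cos(N\xi\cdot x)+O(N^{-1}),\\
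 b_N\cdot\nabla v+v\cdot\nabla b_N&=\rho\,(v\cdot\xi)\,\xi^\perp\cos(N\xi\cdot x)+O(N^{-1}).
\end{align*}
The leading term in the second line differs by $O(N^{-1})$ from the horizontal field $N^{-1}\nabla^\perp(\rho\,(v\cdot\xi)\sin(N\xi\cdot x))$, which belongs to $H$. So the projection $\BB(b_N,v)$ has the same expansion, with an error $O(N^{-1})$ in $L^2$.

Let $N\to\infty$ in~\eqref{orth}, using the Riemann--Lebesgue lemma, and integrate over $x_3$. We get
\[
 \int_\OO\rho^2\,(v^n\cdot\xi)\,\bigl(\xi^\perp\otimes\xi^\perp:\nabla w^n\bigr)\ed x=0 .
\]
Since $\rho$ is arbitrary, at almost every point of $\OO$ the polynomial $\xi\mapsto(v^n\cdot\xi)(\xi^\perp\otimes\xi^\perp:\nabla w^n)$ vanishes on $\mathbb Q^2$, and hence identically. Its first factor is a nonzero polynomial at almost every point. So the symmetric part of $\nabla w^n$ vanishes almost everywhere, and $w^n=0$ by~\eqref{korn}.\qed

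\section{Final Remarks}\label{S:final}
Section~\ref{S:contr} applies unchanged to planar fields, and the proof of Lemma~\ref{L:planar} uses only $W_1$ and $W_2$. So these two modes control the $\mathrm{2D}$ Navier--Stokes system in any rectangle under Lions conditions, in the sense of Definition~\ref{D:contr}. This replaces the eight modes of~\cite{Rod06}. One mode is not enough there, because its span is invariant when $h=0$.

\smallskip
When $W_3$ has frequency $(0,1,1)$, Theorem~\ref{T:sat} cannot be proved by generating every mode through finitely many interactions. Put $\ell(u)\coloneqq\p_1\p_3(\curl u)_2(0)$. For smooth $u,v\in V$, a Taylor expansion at the corner gives
\[
 \ell(\BB(u,v))=-2\,\p_2u_2(0)\,\ell(v)-2\,\p_2v_2(0)\,\ell(u).
\]
The functional $\ell$ vanishes on the three modes, and hence on everything obtained from them by linear combinations and by $\BB$. It does not vanish on the mode of frequency $(1,0,1)$. Our proof avoids this obstruction by taking closures in $V'$. That step uses $\nu>0$, so we make no claim for the Euler system. The argument also gives no bound on the size of the controls.

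\smallskip
The lower bound of three concerns modes of the form~\eqref{mode}. It does not cover other actuators, such as eigenfunctions that mix several frequencies in rectangles with coinciding eigenvalues. We have determined which modes complete the pair $\{W_1,W_2\}$ to a controlling triple. A description of all controlling triples remains open.

\begin{thebibliography}{99}
\bibitem{AS05} A.~Agrachev and A.~Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.
\bibitem{AS06} A.~Agrachev and A.~Sarychev, \emph{Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing}, Comm. Math. Phys. 265 (2006), 673--697.
\bibitem{BDP} R.~Buffe, A.~Duca, and H.~Parada, \emph{Global approximate controllability for the Navier--Stokes equations with finite-dimensional localized forces}, arXiv:2612.24546.
\bibitem{Coron} J.-M.~Coron, \emph{On the controllability of the 2-D incompressible Navier--Stokes equations with the Navier slip boundary conditions}, ESAIM Control Optim. Calc. Var. 1 (1996), 35--75.
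\bibitem{Gerard} P.~G\'erard, \emph{Mesures semi-classiques et ondes de Bloch}, S\'eminaire \'Equations aux D\'eriv\'ees Partielles 1990--1991, \'Ecole Polytechnique, Exp.~XVI.
\bibitem{GHM} N.~Glatt-Holtz, D.~Herzog, and J.~Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018), Art.~16.
\bibitem{HMW} V.~Hern\'andez-Santamar\'ia, S.~Majumdar, and Y.~Wu-Zhang, \emph{Global strong solutions of the three-dimensional Cahn--Hilliard--Navier--Stokes system via finite-dimensional scalar forcing}, arXiv:2610.40898.
\bibitem{HHLZ} F.~Huang, J.~Huang, Z.~Liu, and Y.~Zhuo, \emph{Optimal numbers of actuators and outputs for semiglobal stabilization of the three-dimensional Navier--Stokes equations}, arXiv:2612.44243.
\bibitem{JK} V.~Jurdjevic and I.~Kupka, \emph{Polynomial control systems}, Math. Ann. 272 (1985), 361--368.
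\bibitem{LP} P.-L.~Lions and T.~Paul, \emph{Sur les mesures de Wigner}, Rev. Mat. Iberoamericana 9 (1993), 553--618.
\bibitem{Ner15} V.~Nersesyan, \emph{Approximate controllability of Lagrangian trajectories of the 3D Navier--Stokes system by a finite-dimensional force}, Nonlinearity 28 (2015), 825--848.
\bibitem{Ner21} V.~Nersesyan, \emph{A proof of approximate controllability of the 3D Navier--Stokes system via a linear test}, SIAM J. Control Optim. 59 (2021), 2411--2427.
\bibitem{Phan} D.~Phan, \emph{Approximate controllability for Navier--Stokes equations in 3D cylinders under Lions boundary conditions by an explicit saturating set}, arXiv:1810.04799.
\bibitem{PR} D.~Phan and S.~S.~Rodrigues, \emph{Approximate controllability for Navier--Stokes equations in 3D rectangles under Lions boundary conditions}, J. Dyn. Control Syst. 25 (2019), 351--376; arXiv:1712.04900.
\bibitem{Rod06} S.~S.~Rodrigues, \emph{Navier--Stokes equation on the rectangle: controllability by means of low mode forcing}, J. Dyn. Control Syst. 12 (2006), 517--562.
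\bibitem{Sh06} A.~Shirikyan, \emph{Approximate controllability of three-dimensional Navier--Stokes equations}, Comm. Math. Phys. 266 (2006), 123--151.
\bibitem{Sh07} A.~Shirikyan, \emph{Exact controllability in projections for three-dimensional Navier--Stokes equations}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 24 (2007), 521--537.
\bibitem{Temam} R.~Temam, \emph{Navier--Stokes Equations and Nonlinear Functional Analysis}, 2nd ed., SIAM, 1995.
\bibitem{Zworski} M.~Zworski, \emph{Semiclassical Analysis}, Graduate Studies in Mathematics 138, AMS, 2012.
\end{thebibliography}

\end{document}
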